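# Optimal cooling schedules for the East glass

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We study finite-horizon simulated annealing of the East model on $\mathbb Z$, started at infinite temperature. Let $q_*$ be the equilibrium energy per site at the temperature where the relaxation time equals the horizon $N$. We prove that the least energy per site attainable by a cooling schedule is $(1+o(1))q_*$ as $N\to\infty$. Reheating does not improve on this as long as the total variation of the inverse temperature is $\exp(o((\ln N)^{1/4}))$. Under the same restriction, every asymptotically optimal schedule ends in an equilibrium configuration, up to a vanishing fraction of its defects. This contrasts with Catoni's result for finite landscapes. We also give an integral test of Hajek's type for the final energy of a cooling schedule. It yields the coarsening exponent after a quench to a low temperature $T$, at the times $\exp(\mathrm{const}/T^2)$ which precede equilibrium.

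*Key words:* Simulated annealing, optimal cooling schedules, quasi-equilibrium, East model, glass transition.

RÉSUMÉ. — Nous étudions le recuit à horizon $N$ du modèle East sur $\mathbb Z$, issu de la température infinie. Parmi les températures décroissantes, l'énergie minimale par site est équivalente, quand $N\to\infty$, à l'énergie d'équilibre à la température dont le temps de relaxation vaut $N$. Tout refroidissement asymptotiquement optimal laisse le système à l'équilibre, à une fraction négligeable de ses défauts près.

*Classification A.M.S.:* 60 K 35, 82 C 22, 93 E 20.

## CONTENTS

Introduction

1. The annealed East model
2. Estimation of the crossing times
3. Estimation of the density of defects
4. The optimization problem

Conclusion

## INTRODUCTION

Catoni [4] asked whether the best annealing schedule of a given length keeps the system in quasi-equilibrium. For a non-degenerate finite landscape he showed that it does not. The schedule which empties the critical cycle fastest keeps it overpopulated by a factor $1+1/\delta$, where the difficulty $\delta$ is the ratio of the depth of the cycle to its energy. He also showed that an additive constant in the inverse temperature can change the rate of convergence. Optimal exponents for general finite landscapes are in Catoni [5] and Trouvé [15].

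Annealing is meant for large systems, which have barriers of every height. The factor $1+1/\delta$ suggests that the answer may change when the difficulty is unbounded. We settle the question for a standard model of a glass, the East model of Jäckle and Eisinger [12] (see [11] for a survey). In this model, removing a defect whose left neighbouring defect is at distance $2^n$ requires $n$ extra defects [7], so every integer difficulty occurs.

We start the infinite chain at infinite temperature and let the horizon $N$ tend to infinity. Call $q_*$ the equilibrium density of defects at the temperature where the relaxation time is $N$. Our results are the following.

- The least final density over all cooling schedules is equivalent to $q_*$. A well chosen constant temperature attains it, and so does geometric cooling over a wide enough range. The lower bound allows reheating if the inverse temperature has total variation $\exp(o((\ln N)^{1/4}))$ (theorem 4.2).
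- In that class, every asymptotically optimal schedule produces the Gibbs state of density $q_*$, up to a vanishing fraction of its defects (theorem 4.3).
- An integral analogous to Hajek's series [10] brackets the final density of any cooling schedule (theorem 3.5). This gives the coarsening exponent after a quench to low temperature $T$, at times $\exp(\mathrm{const}/T^2)$ (corollary 3.6).

The rigorous work on this model known to us is at constant temperature. Relaxation times were estimated by Aldous and Diaconis [1], Cancrini, Martinelli, Roberto and Toninelli [2], and Chleboun, Faggionato and Martinelli [6]. Convergence after a quench is proved in [3]. The coarsening picture of Sollich and Evans [14] was established by Faggionato, Martinelli, Roberto and Toninelli [8] for any fixed number of its stages. Cooling was studied numerically by Keys, Garrahan and Chandler [13].

The new point is a lower bound on the energy far from equilibrium. Long relaxation times do not suffice for it. A hot system is full of defects, and these might help one another to disappear in a long cascade. We show that such cascades are short, whatever the initial configuration.

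Apart from elementary facts, we use one earlier result, theorem 2.4, taken from [6]. We do not settle the case of unrestricted reheating; theorem 4.4 gives a partial answer.

## 1. THE ANNEALED EAST MODEL

A configuration is an element $\eta$ of $\{0,1\}^{\mathbb Z}$. A site with $\eta_x=1$ carries a *defect*, of energy one, and the other sites are *empty*. The Gibbs law at temperature $T$ is the Bernoulli product of density $q=(1+e^{1/T})^{-1}$. We use $q$ as the control parameter and write $\beta=\beta(q)=\ln(1/q)$.

Throughout, $N$ is large enough, $K=\lceil\ln N\rceil$, and $C$ denotes absolute constants which may change from line to line.

### 1.1. Schedules

DEFINITION 1.1. — *A schedule of horizon $N$ is a right-continuous function $q:[0,N]\to[N^{-3},1/2]$ such that $\ln q$ has finite total variation $V$. It is a cooling schedule if it is non-increasing; then $V\le 3\ln N$.*

The variation of $1/T$ lies between $V$ and $2V$.

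DEFINITION 1.2. — *Each site has an initial mark and a Poisson clock of rate one whose rings also carry marks. The marks are uniform on $[0,1]$, and all marks and clocks are independent. At time $0$, a site carries a defect if its initial mark is at most $1/2$. If the clock of $x$ rings at time $t$ and $\eta_{x-1}(t)=1$, the site $x$ is refreshed: it takes the value $1$ if the mark is at most $q(t)$, and $0$ otherwise. The final density is*
$$\rho=P(\eta_0(N)=1).$$

Thus $\rho$ is the residual energy per site.

*Remark.* — The cut-off $N^{-3}$ is harmless. Except with probability $e^{-N}$, the value $\eta_0(N)$ depends only on the sites of $[-3N,0]$. The expected number of marks below $N^{-3}$ on these sites is $O(1/N)$. Replacing a colder schedule $q$ by $q\vee N^{-3}$ therefore changes $\eta_0(N)$ with probability $O(1/N)$, which is negligible in all that follows.

### 1.2. Two consequences of the orientation

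Information travels only from left to right. The two lemmas below are standard at constant temperature (*cf.* [1], [6], [9]), and their proofs do not change.

Let $\sigma_x$ be the last time in $(0,N]$ at which $x$ is refreshed, and put $p_x=q(\sigma_x)$. If there is no such time, put $\sigma_x=0$ and $p_x=1/2$.

LEMMA 1.3. — *Condition on the clocks and marks to the left of $x$ and on the ringing times of $x$. Then the refreshment times of $x$ are known, and the mark which determines $\eta_x(t)$ is uniform. In particular:*

- *If $q\le b$ on $[s,t]$, the conditional probability that $x$ is refreshed in $[s,t]$ and carries a defect at time $t$ is at most $b$.*
- *There are i.i.d. uniform variables $\xi_x$, with $\xi_x$ independent of $p_x$, such that*
$$\eta_x(N)=\mathbf 1(\xi_x\le p_x),\qquad \rho=E(p_0).\tag{1}$$

*Proof of lemma 1.3.* — The trajectory of $x-1$ does not depend on the marks of $x$. Take for $\xi_x$ the mark of the last refreshment of $x$, or its initial mark if there is none. The variables $p_x$ and $(\xi_y)_{y<x}$ are determined by the conditioning.

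*End of the proof of lemma 1.3.*

DEFINITION 1.4. — *The probe issued from site $y$ at time $s$ is the process on the sites $x>y$ which starts empty at time $s$, uses the same clocks and marks, and sees a permanent defect at $y$. If the site $y$ follows some other prescribed trajectory, we speak of a driven probe. The crossing time $\theta_g$ is the time the probe takes to refresh $y+g$. At constant $q$ we put $m_g(q)=E(\theta_g)$ for the undriven probe.*

The times $\theta_g$ increase with $g$.

LEMMA 1.5. — *Compare a probe, driven or not, with a process having the same clocks, marks and trajectory at $y$, but any configuration at time $s$. Every refreshment in the probe is a refreshment in this process.*

*Proof of lemma 1.5.* — We show by induction that the two processes agree at $y+g$ from time $s+\theta_g$ on. The site $y+1$ has the same refreshments in both. For $g>1$, all refreshments of $y+g$ in the probe come after $s+\theta_{g-1}$. From that time on, the two processes agree at $y+g-1$, so they refresh $y+g$ at the same times and with the same marks.

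*End of the proof of lemma 1.5.*

We will use the lemma in two ways. First, a probe may be restarted: if on each of $n$ successive time intervals a new probe crosses the distance $g$ with probability at least $p$, the original probe fails to do so with probability at most $(1-p)^n$.

Second, call *survivor* of a time interval a defect which is never refreshed in it. If the interval has length $t$, then
$$P(\text{there are survivors at } y \text{ and in } [y+1,y+g])\le P(\theta_g>t),\tag{2}$$
where the probe is issued from $y$ at the beginning of the interval.

## 2. ESTIMATION OF THE CROSSING TIMES

We need upper and lower bounds on $\theta_g$ which match up to constants when the temperature is almost constant. Both will come from the same electrical network. Capacities were used for this model at constant temperature in [6].

### 2.1. Crossing at varying temperature

Put $z=q/(1-q)$. Consider the probe on the sites $1,\dots,g-1$, killed at time $\theta_g$. At constant $q$ it is reversible for the weights $w(\eta)=z^{|\eta|}$, where $|\eta|$ is the number of defects.

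DEFINITION 2.1. — *The crossing network has vertex set $\{0,1\}^{g-1}\cup\{\partial\}$. With the convention $\eta_0=1$, its edges are the following.*

- *Each allowed flip between configurations with $j-1$ and $j$ defects gives an edge of level $j$ and conductance $qz^{j-1}$.*
- *Each configuration with $j$ defects and $\eta_{g-1}=1$ is joined to $\partial$ by an edge of level $j$ and conductance $z^j$.*

*Let $\mathcal E_q$ be its Dirichlet form, acting on functions which vanish at $\partial$, and let*
$$\kappa_g(q)=\min\{\mathcal E_q(f): f(\varnothing)=1\}.$$

The minimizer takes its values in $[0,1]$. All conductances are non-decreasing in $q$, hence so is $\kappa_g$. We have $\kappa_1=1$. The number of edges of level $j$ is at most
$$(j+1)\binom{g-1}{j}\le 2g^j.\tag{3}$$

PROPOSITION 2.2. — *Consider a time interval of length $t$ on which $\ln q$ has variation at most $1$ and $q$ takes its values in $[a,b]$, where $b\le ea$ and $b\le 1/2$.*

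(i) *If $bg\le 1/16$, any driven probe satisfies $P(\theta_g\le t)\le\sqrt{t\kappa_g(b)}$.*

(ii) *If $t\kappa_g(a)\ge 9Ke^{11bg}$, the undriven probe satisfies $P(\theta_g>t)\le e^{-K}$.*

*Moreover, at constant $q$ and for every $g$,*
$$\frac1{4\kappa_g(q)}\le m_g(q)\le\frac{6e^{11qg}}{\kappa_g(q)}.\tag{4}$$

When $bg\le1/16$ we will use $e^{11bg}\le2$.

*Proof of proposition 2.2.* — By uniform approximation we may assume that $q$ is a step function. Let $\mu_s$ be the law of the killed probe after time $s$, and let $h_s=\mu_s/w$, with the weights of the current temperature. Let $\mathcal E_s$ be the current Dirichlet form. Some edges are absent from it while the driving site is empty, so $\mathcal E_s\le\mathcal E_b$. Reversibility gives
$$\frac d{ds}\mu_s(f)=-\mathcal E_s(h_s,f).\tag{5}$$

LEMMA 2.3. — *We have*
$$\int_0^t\mathcal E_s(h_s)\,ds\le\tfrac12e^{6bg}.\tag{6}$$
*At constant $q$ the right member can be replaced by $1/2$.*

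*Proof of lemma 2.3.* — Let $\Phi(s)=\sum_\eta\mu_s(\eta)^2/w(\eta)$. Then $\Phi(0)=1$, and $\Phi'=-2\mathcal E_s(h_s)$ between the jumps of $q$.

Applying lemma 1.3 from left to right gives $\mu_s(\eta)\le b^{|\eta|}$. Since $z\ge a$, a jump of $\ln z$ of size $\Delta$ changes $\Phi$ by at most
$$|\Delta|\sum_\eta|\eta|\,(b^2/a)^{|\eta|}\le|\Delta|\,ve^{v},\qquad v=ebg.$$
The variation of $\ln z$ is at most twice that of $\ln q$. Hence twice the integral is at most $1+2ve^v\le e^{2v}\le e^{6bg}$.

*End of the proof of lemma 2.3.*

Take for $f$ the minimizer defining $\kappa_g(b)$. By (5), (6) and the Cauchy–Schwarz inequality,
$$P(\theta_g>t)\ge\mu_t(f)\ge1-\big(\tfrac12e^{6bg}\,t\kappa_g(b)\big)^{1/2}.$$
This proves (i). At constant $q$ the factor $e^{6bg}$ is absent, and the choice $t=1/(2\kappa_g)$ gives the left inequality of (4).

Now consider the undriven probe and put $t_0=3e^{9bg}/\kappa_g(a)$. We claim that on an interval of length $t_0$,
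$$P(\theta_g\le t_0)\ge\tfrac12\,4^{-bg}.\tag{7}$$
By lemma 1.3, the sites $1,\dots,g-1$ of the unkilled probe are all empty at any given time with probability at least $(1-b)^g\ge4^{-bg}$. If (7) failed, we would therefore have $h_s(\varnothing)=\mu_s(\varnothing)\ge\frac12 4^{-bg}$ for all $s\le t_0$. Since $\mathcal E_s(h_s)\ge\kappa_g(a)h_s(\varnothing)^2$, the integral in (6) would be at least $\frac34e^{9bg}16^{-bg}$. This exceeds $\frac12e^{6bg}$, a contradiction.

Restart the probe every $t_0$ units of time. In case (ii) there are at least $2K4^{bg}$ complete periods, and (7) gives the bound $e^{-K}$. At constant $q$ we obtain $m_g\le2\cdot4^{qg}t_0$, which gives the right inequality of (4).

*End of the proof of proposition 2.2.*

### 2.2. Dependence on the temperature and on the distance

Let $T_{\rm hit}(g)$ be the mean time needed at constant $q$ to remove a lone defect at distance $g$ from a permanent one. Each refreshment removes it with probability at least $1/2$, so $m_g\le T_{\rm hit}(g)\le2m_g$ by lemma 1.5. The following is therefore a restatement of theorems 1 and 2 of [6].

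THEOREM 2.4 (Chleboun, Faggionato, Martinelli). — *For $1\le g\le2/q$, the time $m_g(q)$ is within constant factors of the relaxation time of the East chain of $g$ sites with a permanent defect at its left end. Uniformly in this range, as $q\to0$,*
$$m_g(q)=n!\,q^{-n}\,2^{-n(n-1)/2}\,e^{O(\beta)},\qquad n=\lceil\log_2g\rceil.\tag{8}$$

In particular
$$\ln m_g(q)=\frac{\beta^2-(\beta-\ln g)^2}{2\ln2}+O(\beta\ln\beta).\tag{9}$$
The error in (8) corresponds to a constant factor in $q$. To reach an exact equivalent, we will compare crossing times directly.

LEMMA 2.5. — *If $a\le b\le ae^{1/K}$ and $bg\le1/16$, then*
$$\kappa_g(b)\le e^2\kappa_g(a)+N^{-2}.\tag{10}$$

*Proof of lemma 2.5.* — Evaluate $\mathcal E_b$ on the minimizer for $a$. Conductances of level $j\le K$ are multiplied by at most $e^{2j/K}\le e^2$. By (3), the edges of higher level have total conductance at most $\sum_{j>K}2(2bg)^j\le8^{-K}\le N^{-2}$.

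*End of the proof of lemma 2.5.*

The next proposition says that a small change of temperature has a large effect. It reflects the unbounded difficulty of the landscape.

PROPOSITION 2.6. — *For $q$ small enough, $q^{-1/2}\le g\le1/(16q)$ and $0\le\varepsilon\le1$,*
$$\kappa_g(qe^{-\varepsilon})\le2e^{-\varepsilon\beta/8}\,\kappa_g(q).\tag{11}$$

*Proof of proposition 2.6.* — Put $\kappa=\kappa_g(q)$ and $k=\lceil\beta/8\rceil$. The minimizer $f$ is the voltage of a current of total intensity $\kappa$ from $\varnothing$ to $\partial$. All edges across a level cut of $f$ carry current in the same direction, so no edge carries more than $\kappa$.

An edge of level at most $k$ has conductance at least $q^k$, hence energy at most $\kappa^2q^{-k}$. By (3) there are at most $4g^k\le q^{-k}$ such edges. When $q$ is replaced by $qe^{-\varepsilon}$, their conductances do not increase, and all other conductances are multiplied by at most $e^{-\varepsilon k}$. Thus
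$$\kappa_g(qe^{-\varepsilon})\le\kappa\,(e^{-\varepsilon k}+\kappa q^{-2k}).$$
By (4) and (9), $\kappa\le e^{-\beta^2/2}$ for small $q$. Hence $\kappa q^{-2k}\le e^{-\beta/8}$, and (11) follows.

*End of the proof of proposition 2.6.*

The dependence on $g$ is controlled by a probabilistic form of the bisection method of [2].

PROPOSITION 2.7. — *If $1\le\ell\le g$ and $q\ell\le1$, then*
$$m_g(q)\le\exp\big\{C\big(1+\ln^2(q\ell)+qg\big)\big\}\,m_\ell(q).\tag{12}$$

*Proof of proposition 2.7.* — We first show that for every $g\ge1$,
$$m_{\lceil3g/2\rceil}\le\frac{256\,e^{2qg}}{qg}\,m_g.\tag{13}$$
Issue a probe from $0$. Put $k=\lceil2qg\rceil+1$ and $t=2km_g$. Markov's inequality and restarting give $P(\theta_g>t)\le2^{-k}\le\frac12 4^{-qg}$.

Let $y$ be an integer in $[3g/4,g]$. With probability at least $\frac12 4^{-qg}$, we have $\theta_y\le t$ and the sites $1,\dots,y-1$ are empty at time $t$. Given this event, $y$ carries a defect with probability $q$, by lemma 1.3. So the leftmost defect at time $t$ lies in $[3g/4,g]$ with probability at least $\frac18qg\,4^{-qg}$.

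Suppose that it is at $y$. Let $\theta'$ be the time until $y$ is next refreshed. Let $\theta''$ be the time a new probe issued from $y$ takes to reach $2y$. These times are independent and both have the continuous law of $\theta_y$. Hence
$$P(\theta''<\theta',\ \theta''\le4m_g)\ge\tfrac12-\tfrac14=\tfrac14.$$
On this event the original probe refreshes $2y\ge\lceil3g/2\rceil$, by lemma 1.5.

We have shown that the distance $\lceil3g/2\rceil$ is crossed within time $(2k+4)m_g$ with probability at least $\frac1{32}qg\,4^{-qg}$. Restarting gives (13).

Now iterate (13) from $g_0=\ell$, with $g_{i+1}=\lceil3g_i/2\rceil$, until $g$ is reached or passed. The values $qg_i$ used sum to at most $3qg$. At most $C(1+|\ln(q\ell)|)$ of the factors $256/(qg_i)$ exceed one, and each is at most $256/(q\ell)$. This proves (12).

*End of the proof of proposition 2.7.*

## 3. ESTIMATION OF THE DENSITY OF DEFECTS

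By (1), a low final density requires that most sites be refreshed for the last time while the bath is cold. We will show that this is impossible if the cold part of the schedule is too short to cross a distance $\ell$ well below the intended spacing of the defects.

As in [4], we cut time into intervals of almost constant temperature. An *epoch* is an interval on which $\ln q$ has variation at most $1/K$. Cutting each time the accumulated variation reaches $1/K$ divides $[0,N)$ into at most $1+KV$ epochs.

### 3.1. A lower bound valid with reheating

THEOREM 3.1. — *Consider any schedule, of variation $V$. Let the integer $\ell\ge1$ and the number $r$ satisfy $1/N\le r\le1/(16\ell)$ and*
$$\int_0^N\mathbf 1(q(t)\le r)\,\kappa_\ell(q(t))\,dt\le\frac1{40}.\tag{14}$$
*Then*
$$P\big(p_0<re^{-1/K}\big)\le C(1+V)K^4\ell\,(\rho+r),\tag{15}$$
*and consequently*
$$\rho\ge r\Big(1-\frac1K-C(1+V)K^4\ell r\Big).\tag{16}$$

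*Proof of theorem 3.1.* — Call an epoch *cold* if $q\le r$ throughout it. In the other epochs $q\ge re^{-1/K}$. Put $\Lambda=4K\ell$. The proof rests on two lemmas.

LEMMA 3.2. — *A cold epoch can be divided into at most $CK^2$ intervals, called windows, with the following property. For each window and each set $I$ of $\Lambda$ consecutive sites, whatever the configuration at the beginning of the epoch,*
$$P(\text{every site of } I \text{ is refreshed during the window})\le3\Lambda r.\tag{17}$$

*Proof of lemma 3.2.* — Let $D$ be the length of the epoch, and let $a$ and $b$ be the infimum and supremum of $q$ on it. By (14) and (10),
$$D\kappa_\ell(b)\le e^2/40+1/N\le1/4.\tag{18}$$
Count time from the beginning of the epoch. The first window is $[0,1/4)$. The following ones have the form $[t,(1+\alpha)t)$ with $\alpha=1/(600K)$, and the last one is cut at $D$. There are at most $CK^2$ of them.

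To each window we attach a distance $g\le\ell$. For the first window, $g=1$. For a later window starting at $t$, let $g$ be the least integer in $[1,\ell]$ such that $t\kappa_g(a)<18K$. If there is none, let $g=\ell$.

In all cases the length $d$ of the window satisfies
$$d\,\kappa_g(b)\le1/4.\tag{19}$$
This is clear for the first window, and it follows from (18) if $g=\ell$. Otherwise (10) gives $d\kappa_g(b)\le\alpha(18e^2K+1)\le1/4$.

We next show that the defects in $I$ are probably at mutual distances at least $g$ when the window opens. If $g=1$ there is nothing to prove. If $g>1$, then $t\kappa_{g-1}(a)\ge18K$. Suppose that two defects of $I$ are at distance less than $g$ at time $t$. There are two possibilities.

1. One of them has been refreshed since the beginning of the epoch. By lemma 1.3 this has probability at most $\Lambda b$.
2. Both are survivors of $[0,t]$. By (2) and proposition 2.2 (ii) this has probability at most $\Lambda e^{-K}$.

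Condition now on a configuration, at the opening of the window, whose defects in $I$ are at mutual distances at least $g$. The set $I$ contains $2K$ disjoint blocks of $2g$ consecutive sites. Each block contains sites $y+1,\dots,y+g$ of which the first $g-1$ are empty. Indeed, take for $y$ a defect in the first half of the block if there is one, and the site preceding the block otherwise.

Condition further on the clocks and marks of the sites up to $y$. This determines what happens in the previous blocks. The process on $y+1,\dots,y+g-1$ is then a driven probe. By (19) and proposition 2.2 (i), the site $y+g$ is refreshed during the window with probability at most $1/2$. All blocks are therefore entirely refreshed with probability at most $2^{-2K}\le1/N$.

The probability in (17) is thus at most $\Lambda b+\Lambda/N+1/N\le3\Lambda r$.

*End of the proof of lemma 3.2.*

LEMMA 3.3. — *For any time interval $J$, the set $A=\{x:\sigma_x\in J\}$ satisfies*
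$$P(0\in A,\ -1\notin A)\le\rho.\tag{20}$$

*Proof of lemma 3.3.* — If $x-1$ is empty at time $N$, it has been empty since time $\sigma_{x-1}$. Hence $\sigma_x\le\sigma_{x-1}$.

Call $x$ a left end if $x\in A$ and $x-1\notin A$. Let $x<x'$ be two left ends. If the sites $x,\dots,x'-1$ were all empty at time $N$, we would have $\sigma_{x'}\le\sigma_{x'-1}\le\sigma_x$. Since $J$ is an interval, this would put $x'-1$ in $A$, which is false.

So the number of left ends in $[1,n]$ is at most one plus the number of final defects in $[1,n]$. Take expectations, use translation invariance and let $n\to\infty$.

*End of the proof of lemma 3.3.*

Let $J$ be a window of a cold epoch. If $0\in A$, then either the $\Lambda$ sites $1-\Lambda,\dots,0$ all belong to $A$, or one of them is a left end. By (17) and (20),
$$P(\sigma_0\in J,\ \sigma_0>0)\le3\Lambda r+\Lambda\rho.$$
There are at most $CK^2(1+KV)$ such windows. If $p_0<re^{-1/K}$, then almost surely $\sigma_0$ is positive and lies in one of them. This proves (15).

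Inequality (16) is trivial if $\rho\ge r$. Otherwise it follows from (15) and $\rho=E(p_0)$.

*End of the proof of theorem 3.1.*

### 3.2. An upper bound for cooling schedules

PROPOSITION 3.4. — *Suppose that a cooling schedule stays in $[a,b]$ during a time interval of length $D$, where $b\le ea$ and $b\le1/2$. If $D\kappa_g(a)\ge9Ke^{11bg}$, then*
$$\rho\le b+\frac1g+\frac1N.\tag{21}$$

*Proof of proposition 3.4.* — From the beginning of the interval on, $q\le b$. By lemma 1.3, the final defects at sites refreshed since then have density at most $b$. The other final defects are survivors of the interval.

By (2) and proposition 2.2 (ii), the survivors having another survivor within distance $g$ on their right have density at most $1/N$. The remaining survivors are more than $g$ apart, so their density is at most $1/g$.

*End of the proof of proposition 3.4.*

### 3.3. An integral test

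Hajek's series counts the opportunities to leave the deepest cycle. Here there is one such quantity for each distance $\ell$. We count only the times at which the bath is cold enough to leave gaps of that size:
$$I_\ell=\int_0^N\mathbf 1\Big(q(t)\le\frac1{16\ell}\Big)\frac{dt}{m_\ell(q(t))}.$$

THEOREM 3.5. — *There is an absolute constant $C$ such that, for large $N$, any cooling schedule and any integer $1\le\ell\le\sqrt N$,*
$$I_\ell\ge C\ln^3N\ \Longrightarrow\ \rho\le\frac2\ell,\qquad\qquad I_\ell\le\frac1{480}\ \Longrightarrow\ \rho\ge\frac1{C\ell\ln^5N}.\tag{22}$$

*Proof of theorem 3.5.* — Divide the time interval on which $q\le1/(16\ell)$ into at most $4K^2$ epochs. By (4), one of them, of length $D$ and range $[a,b]$, satisfies $D\kappa_\ell(b)\ge I_\ell/(16K^2)$. If $I_\ell\ge C\ln^3N$ with $C$ large, (10) gives $D\kappa_\ell(a)\ge18K$. Proposition 3.4 then gives $\rho\le2/\ell$.

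If $I_\ell\le1/480$, put $r=1/(C_1\ell K^5)$. Condition (14) follows from (4). Since $1+V\le4K$, inequality (16) gives $\rho\ge r/2$ for a large enough constant $C_1$.

*End of the proof of theorem 3.5.*

COROLLARY 3.6. — *Fix $\vartheta\in(0,1]$. Quench the system to a constant $q$ and observe it at the time $N$ given by $\ln N=\vartheta\beta^2/(2\ln2)$. Then, as $q\to0$,*
$$\rho=q^{\,1-\sqrt{1-\vartheta}+o(1)}.\tag{23}$$

*Proof of corollary 3.6.* — For $\ell=\lceil q^{-\gamma}\rceil$ with $0<\gamma<1$, equation (9) gives
$$\ln I_\ell=\big(\vartheta-1+(1-\gamma)^2+o(1)\big)\frac{\beta^2}{2\ln2}.$$
Apply (22) with $\gamma$ on either side of $1-\sqrt{1-\vartheta}$. For $\vartheta=1$, the lower bound $\rho\ge q$ comes from (1).

*End of the proof of corollary 3.6.*

*Remark.* — To first order in $\vartheta$, equation (23) is the law $\rho\approx N^{-T\ln2}$ of Sollich and Evans [14]. The results of [8] concern the times $N=q^{-n}$ with $n$ fixed. In (23) the number of coarsening stages is of order $\beta$.

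## 4. THE OPTIMIZATION PROBLEM

We now let the schedule depend on the horizon and minimize $\rho$. The answer is expressed through the relaxation time at the equilibrium spacing of the defects.

DEFINITION 4.1. — *We put $\tau(q)=m_{\lceil1/q\rceil}(q)$. The glass density at horizon $N$ is*
$$q_*=\inf\{q\in(0,1/2]:\tau(q)\le N\},\qquad\beta_*=\ln(1/q_*).$$

By (8), $2\ln2\,\ln\tau(q)=\beta^2+2\beta\ln\beta+O(\beta)$. Hence
$$q_*\asymp\sqrt{\ln N}\,\exp\big(-\sqrt{2\ln2\,\ln N}\big),\qquad\beta_*\asymp\sqrt{\ln N}.\tag{24}$$

### 4.1. The optimal density

THEOREM 4.2. — *There are absolute constants $C_0$ and $C$ such that the following holds for large $N$, with $\varepsilon=C_0(\ln N)^{-1/4}$.*

(i) *Every schedule, of variation $V$, satisfies*
$$\rho\ge q_*\Big(1-C\,\frac{\ln^2(V+\ln N)}{\sqrt{\ln N}}\Big).\tag{25}$$

(ii) *Every cooling schedule which spends a time at least $N\exp(-(\ln N)^{1/4})$ in $[q_*e^{\varepsilon},q_*e^{2\varepsilon}]$ satisfies*
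$$\rho\le q_*\big(1+C(\ln N)^{-1/4}\big).\tag{26}$$

*In particular, the infimum of $\rho$ over all cooling schedules is $q_*(1+O((\ln N)^{-1/4}))$. No sequence of schedules with $\ln(1+V)=o((\ln N)^{1/4})$ does better than $(1+o(1))q_*$.*

*Remark.* — Part (ii) applies to the constant schedule $q_*e^\varepsilon$. It also applies when $1/T$ grows linearly from $0$ to $\ln N$, and when $T$ decreases geometrically from $1$ to $1/\ln N$. These two schedules require no knowledge of $q_*$.

*Proof of theorem 4.2.* — (i) Put
$$u=\ln(1+V)+6\ln K,\qquad\varepsilon'=C_1u^2/\beta_*,$$
where $C_1$ is a large constant. If $\varepsilon'>1/2$, the right member of (25) is negative for a suitable $C$. So assume $\varepsilon'\le1/2$, whence $u\le\sqrt{\beta_*}$. Let
$$s=q_*e^{-\varepsilon'},\qquad r=se^{-\varepsilon'},\qquad\ell=\lfloor e^{-u}/s\rfloor.$$
For large $N$ we have $s^{-1/2}\le\ell\le1/(16s)$ and $r\ge1/N$.

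By the definition of $q_*$ and by (12), $N<\tau(s)\le e^{Cu^2}m_\ell(s)$. Therefore (4) and (11) give
$$\kappa_\ell(r)\le2e^{-C_1u^2/8}\,\kappa_\ell(s)\le\frac{24\,e^{Cu^2-C_1u^2/8}}N\le\frac1{40N},$$
if $C_1$ is large enough. As $\kappa_\ell$ is non-decreasing, (14) holds for every schedule. Moreover
$$(1+V)K^4\ell r\le K^{-2}.\tag{27}$$
Now (16) gives $\rho\ge q_*(1-2\varepsilon'-C/K)$. By (24), this implies (25).

(ii) Put $a=q_*e^\varepsilon$, $b=q_*e^{2\varepsilon}$ and $\ell=\lfloor1/(16a)\rfloor$. Choose $s\in[q_*,q_*e^{\varepsilon/2}]$ with $\tau(s)\le N$. Then $m_\ell(s)\le N$, so $\kappa_\ell(s)\ge1/(4N)$ by (4).

Apply (11) at $a$, using $\ln(a/s)\ge\varepsilon/2$ and $\beta(a)\ge\beta_*/2$. Together with (4) this gives
$$m_\ell(a)\le\frac{12}{\kappa_\ell(a)}\le96\,Ne^{-\varepsilon\beta_*/32}.$$
Let $g=\lceil\sqrt{\beta_*}/a\rceil$. By (4) and (12),
$$\frac{9Ke^{11bg}}{\kappa_g(a)}\le36Ke^{11bg}m_g(a)\le N\exp\big(C\sqrt{\beta_*}-\varepsilon\beta_*/32\big),$$
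where $C$ does not depend on $C_0$. By (24), the right member is at most $N\exp(-(\ln N)^{1/4})$ once $C_0$ is large enough. Proposition 3.4 then gives $\rho\le b+a/\sqrt{\beta_*}+1/N$, which implies (26).

The last assertions follow from (i) and (ii), since $V\le3\ln N$ for a cooling schedule.

*End of the proof of theorem 4.2.*

### 4.2. The law of the system at the optimum

A density close to $q_*$ could in principle arise from a mixture of colder and hotter regions. The next theorem excludes this.

THEOREM 4.3. — *Consider a sequence of schedules with $N\to\infty$, $\ln(1+V)=o((\ln N)^{1/4})$ and $\rho/q_*\to1$. Then*
$$E|p_0-q_*|=o(q_*).\tag{28}$$
*There is a configuration $\zeta$, distributed according to the Gibbs law of density $q_*$, such that*
$$P(\eta_x(N)\ne\zeta_x)=o(q_*),\qquad\text{uniformly in }x.\tag{29}$$
*In particular, on any interval of $O(1/q_*)$ sites, the total variation distance between the final law and this Gibbs law tends to zero.*

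*Proof of theorem 4.3.* — Take $r$ and $\ell$ as in the proof of theorem 4.2 (i). The hypothesis on $V$ gives $\varepsilon'\to0$, so $r/q_*\to1$. By (15) and (27), $P(p_0<re^{-1/K})\to0$. Hence $E(q_*-p_0)^+=o(q_*)$, and
$$E|p_0-q_*|=\rho-q_*+2E(q_*-p_0)^+=o(q_*).$$
With the variables of (1), put $\zeta_x=\mathbf 1(\xi_x\le q_*)$. These are independent Bernoulli variables of mean $q_*$, and $P(\eta_x(N)\ne\zeta_x)=E|p_0-q_*|$. A union bound gives the last assertion.

*End of the proof of theorem 4.3.*

*Remark.* — The theorem concerns the final state and the temperature at which a typical site last moved. It does not say that the system follows the bath during the whole run.

### 4.3. Intensive reheating

When $V$ is too large for (25) to be useful, theorem 3.1 still limits what thermal cycling can achieve.

THEOREM 4.4. — *For each $\epsilon>0$ and all large enough $N$, every schedule with $V\le\sqrt N$ satisfies*
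$$\ln(1/\rho)\le(1+\epsilon)\sqrt{2\ln2\,\ln N+\ln^2(1+V)}.\tag{30}$$

*Proof of theorem 4.4.* — We may assume $\epsilon\le1/2$. Put $v=\ln(1+V)$ and
$$B=(1+\epsilon/2)\sqrt{2\ln2\,\ln N+v^2},\qquad r=e^{-B},\qquad\ell=\lfloor e^{B-v}/K^5\rfloor.$$
For large $N$ we have $\ell\ge1$ and $1/N\le r\le1/(16\ell)$. By (9),
$$\ln m_\ell(r)=\frac{B^2-v^2}{2\ln2}+O(B\ln K)\ge\ln N+\frac{\epsilon B^2}{C}-O(B\ln K).$$
Since $B\ge\sqrt{\ln N}$, it follows that $m_\ell(r)\ge480N$ for large $N$. By (4), condition (14) holds. As $(1+V)K^4\ell r\le1/K$, inequality (16) gives $\rho\ge r/2$, and (30) follows.

*End of the proof of theorem 4.4.*

Thus the leading exponent in (24) cannot be improved while $\ln(1+V)=o(\sqrt{\ln N})$. A density decaying as a power of $N$ would require a variation growing as a power of $N$.

## CONCLUSION

On a finite non-degenerate landscape, the optimal schedule is a delicate object and holds the system a fixed factor away from equilibrium. In the East glass both features disappear. To first order, no cooling schedule can pass the equilibrium density at which the relaxation time equals the horizon. Ordinary schedules reach that density, and every cooling schedule which reaches it produces the same equilibrium state.

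The mechanism is proposition 2.6. Lowering the equilibrium density of the bath by a fixed factor slows the system down by a factor that grows with the horizon. The moderate supercooling which is optimal in [4] can then no longer be afforded.

One question remains open. Our lower bounds deteriorate with the total variation of the inverse temperature, and we do not know whether a very large number of thermal cycles can take the system substantially below $q_*$.
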